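# The Number of Sweeps Needed by Decomposition Methods in Two-Stage Stochastic Programming

Claude

*Autonomous unpublished manuscript*

A decomposition method proceeds by sweeps, in each of which one recourse subproblem is solved for every scenario. We determine, up to logarithmic factors, how many sweeps are needed for accuracy $\varepsilon$ when each recourse cost is a Lipschitz convex function of a fixed number $m\ge2$ of bounded linking variables, while the number of scenarios and the first-stage dimension are unrestricted. The answer is $\varepsilon^{-(1/2-1/m)}$. The upper bound is attained by a deterministic finite generation method that chooses the right-hand side separately in each scenario. For $m\ge3$ the lower bound holds even for randomized methods and linear problems. A second method needs $O(m^{5/2}\varepsilon^{-1/2}\log(1/\varepsilon))$ sweeps, with an absolute constant. Only subproblem solutions are counted, not the work between sweeps.

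*Key words:* Stochastic Programming, Decomposition, Finite Generation, Oracle Complexity.

## 1. Introduction

In a two-stage stochastic program with many scenarios, an expensive operation is the pass through all of them, with a recourse subproblem to be solved for each. Our purpose is to find out how many such passes are necessary.

Let $\Omega$ be a finite set with probabilities $p_\omega>0$, and let $E$ denote expectation. The problem is

$$\text{minimize }F(x)=\phi(x)+E\theta_\omega(u_\omega(x))\text{ over }x\in X,\qquad u_\omega(x)=h_\omega-T_\omega x\in\mathbb R^m.\tag{P}$$

Here $X\subset\mathbb R^n$ is nonempty, compact and convex, and $\phi$ and $\theta_\omega$ are finite convex functions. In the linear-quadratic model of Rockafellar and Wets [14],

$$\phi(x)=c\cdot x+\tfrac12x\cdot Cx,\qquad \theta_\omega(u)=\max_{z\in Z_\omega}\{z\cdot u-\tfrac12z\cdot H_\omega z\},\tag{1.1}$$

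where $Z_\omega$ is a polyhedron. The dimension $m$ is often small. The lake management problem reported in [14] has $n=56$ and $m=4$.

We regard $X,\phi,p_\omega,h_\omega,T_\omega$ as known. The functions $\theta_\omega$ are accessible only through *calls*. A call at $u$ returns $\theta_\omega(u)$ and a subgradient, which in (1.1) is a maximizing $z$. A *sweep* consists of one call for each scenario, at points chosen from the answers to earlier sweeps. These points need not come from a common $x$. Computation between sweeps is unrestricted.

Let $B$ be the closed Euclidean unit ball. We assume

$$u_\omega(X)\subset B,\qquad \partial\theta_\omega(u)\subset B\ \text{ for all }u\in B.\tag{1.2}$$

This is a choice of scale. Suppose that $u_\omega(X)$ lies in a known ball of radius $R_\omega$, on which the subgradients lie in a known ball of radius $R'_\omega$. We can translate and rescale $u$, move a linear term into $\phi$, and take probabilities proportional to $p_\omega R_\omega R_\omega'$. Then (1.2) holds, and

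$$\text{accuracy }\varepsilon\text{ becomes accuracy }\varepsilon/E\{R_\omega R'_\omega\}.\tag{1.3}$$

Let $N_m(\varepsilon)$ be the least number of sweeps in which a deterministic method can guarantee $F(x)\le\min F+\varepsilon$, for all $n$, all $\Omega$ and all data satisfying (1.2).

The finite generation method of [14] maximizes the dual objective over a polytope spanned by earlier answers. Its linear rate requires strongly quadratic terms. The same paper suggests using a product of polytopes. With one factor per scenario this leads, in the linear case, to the multicut method of Birge and Louveaux [3]. The number $N_m(\varepsilon)$ measures the most that can be gained by keeping the scenarios apart in this way.

The earlier bounds known to us are as follows. Level methods [10] need $O(\varepsilon^{-2})$ sweeps. Smoothing [12] needs $O(\varepsilon^{-1})$ sweeps of regularized subproblems, and [16] obtains the same order for distributionally robust problems. Uniform polyhedral approximation, as in [6], needs $O(\varepsilon^{-m/2})$ sweeps. Logarithmic dependence on $\varepsilon$ is known for separable problems [8], which correspond to $m=1$, and for sums of submodular functions [1]. Interior point decomposition [17] also achieves it, but with a factor of the square root of the number of scenarios. The closest work is that of Dong, Jiang, Lee, Padmanabhan and Ye [5]. They minimize a sum of low-dimensional convex functions with a nearly linear total number of calls, made one after another. Lower bounds for parallel methods such as [4] use functions of high dimension and do not apply to fixed $m$.

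We show that for fixed $m\ge2$ and small $\varepsilon$,

$$\frac{\varepsilon^{-(1/2-1/m)}}{\log(1/\varepsilon)}\ \lesssim\ N_m(\varepsilon)\ \lesssim\ \varepsilon^{-(1/2-1/m)}\log^{m+9}(1/\varepsilon).$$

Thus polylogarithmically many sweeps suffice exactly when $m\le2$. For $m\ge3$ the best possible error after $\nu$ sweeps is $\nu^{-2m/(m-2)}$, up to logarithms. This is $\nu^{-6}$ for $m=3$ and $\nu^{-4}$ for $m=4$, against $\nu^{-1}$ for smoothing. No smoothness or strong convexity is assumed.

Section 2 sets up lower and upper models of the recourse costs. Section 3 obtains the exponent $1/2$ with a constant polynomial in $m$. Sections 4 and 5 prove the two bounds above, and Section 6 returns to the strongly quadratic case. Constants hidden in $\lesssim$, $\gtrsim$ and $O(\cdot)$ are absolute in Sections 2 and 3. Elsewhere they depend on $m$ only.

## 2. Lower and upper models and duality

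We begin with a sweep at $u=0$ and subtract constants so that $\theta_\omega(0)=0$. Our methods make all their calls in $B$. The subscript $\omega$ is dropped when one scenario is under discussion.

For $\xi=(u,r)$ and $\zeta=(z,s)$ in $\mathbb R^{m+1}$, write $v=(\xi,\zeta)$ and

$$\pi(v)=u\cdot z-r-s.$$

This function is *biaffine*, that is, affine in each of $\xi$ and $\zeta$. A call at $u^k$ with subgradient $z^k$ yields the generators

$$\xi^k=(u^k,\theta(u^k)),\qquad \zeta^k=(z^k,s^k),\qquad s^k=u^k\cdot z^k-\theta(u^k)\in[0,2].$$

With $\Xi=B\times[-3,3]$ and $k$ ranging over the calls made so far, put

$$U=\{\xi\in\Xi\mid\pi(\xi,\zeta^k)\le0\ \forall k\},\qquad V=\{\zeta\in\Xi\mid\pi(\xi^k,\zeta)\le0\ \forall k\},\qquad K=U\times V.$$

These sets shrink as calls accumulate. Both $U$ and $V$ contain $B\times[2,3]$, and $|\pi|\le7$ on $K$. By the subgradient inequality, the generators of any possible call lie in $K$. Hence the functions

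$$\underline\theta(u)=\max_k\{u\cdot z^k-s^k\},\qquad\overline\theta(u)=\max_{\zeta\in V}\{u\cdot z-s\}$$

satisfy $-1\le\underline\theta\le\theta\le\overline\theta\le1$ on $B$. Substituting them in (P) gives a *lower* and an *upper problem*, with optimal values $\underline F\le\min F\le\overline F$. Define the concave function

$$G(\zeta)=\min_{x\in X}\big\{\phi(x)+E\{u_\omega(x)\cdot z_\omega-s_\omega\}\big\}.$$

By the minimax theorem,

$$\underline F=\max\{G(\zeta)\mid\zeta_\omega\in\operatorname{co}\{\zeta^k_\omega\}_k\},\qquad\overline F=\max\{G(\zeta)\mid\zeta_\omega\in V_\omega\}.\tag{2.1}$$

The first of these is a finite generation subproblem over a product of polytopes.

For $\delta>0$ let $W_\delta$ consist of the points $v\in\prod_\omega K_\omega$ for which some $x\in X$ satisfies

$$u_\omega=u_\omega(x)\ \text{ for all }\omega,\qquad\phi(x)+Er_\omega+\delta\le G(\zeta).$$

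**Proposition 1.** *The set $W_\delta$ is compact and convex, and $E\pi(v_\omega)\ge\delta$ on it. It is empty if and only if $\overline F-\underline F<\delta$. In that case every solution of the upper problem is $\delta$-optimal for* (P).

**Proof.** Compactness and convexity follow because $G$ is continuous and concave. The inequality follows by using $x$ in the definition of $G$. The least value of $\phi(x)+Er_\omega$ is $\underline F$, and the greatest value of $G$ is $\overline F$. A solution of the upper problem has $F(x)\le\overline F$. □

Our task is therefore to make $W_\varepsilon$ empty. After call $k$, the affine function

$$\kappa(v)=\pi(\xi,\zeta^k)+\pi(\xi^k,\zeta)=\pi(v)-(u-u^k)\cdot(z-z^k)\tag{2.2}$$

is nonpositive on $K$. Its gradient is nonzero and has norm at most 2.

**Proposition 2.** *Let $S$ be a compact convex set on which $\pi\ge t>0$. Then $O(m\log(2+1/t))$ calls suffice to make $S\cap K$ empty.*

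**Proof.** Let $S^+$ be the closed $t/4$-neighborhood of $S\cap K$. Choose $v\in S\cap K$ within $t/4$ of the centroid of $S^+$, and call at its component $u$. Then $\kappa\ge t/2$ at the centroid, whereas $\kappa\le t/2$ on the new $S^+$. A hyperplane through the centroid of a convex body leaves at most $1-1/e$ of the volume on either side [7]. So the volume of $S^+$ falls by this factor at least. While nonempty, $S^+$ contains a ball of radius $t/4$ and lies in one of radius 7, in dimension $2m+2$. □

**Remark.** The same argument applies to $W_\varepsilon$ enlarged by a product of balls of radius $\varepsilon/4$. One calls a single scenario with $\pi(v_\omega)\ge\varepsilon$. This solves (P) in $O(m|\Omega|\log(1/\varepsilon))$ successive calls, which is essentially the bound of [5]. Theorem 3 will show that methods working in sweeps cannot approach this economy when $m\ge3$.

We next introduce our measure of progress. Fix $\eta\in(0,1]$. A *majorant* on $K$ is a pair of affine functions $f(\xi)$, $g(\zeta)$ such that

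$$f\ge\eta,\qquad g\ge\eta,\qquad|\pi|\le fg\qquad\text{on }K.$$

Its *mean* is $\ell=(f+g)/2$, so that $fg\le\ell^2$. The majorants form a convex set, because the geometric mean is concave. The constant pair $(3,3)$ is one of them. Let $\psi(v)$ be the infimum of $\ell(v)$ over all majorants. Then $\psi$ is concave and upper semicontinuous, it can only decrease when $K$ shrinks, and

$$\eta\le\psi\le3,\qquad|\pi|\le\psi^2.$$

Put $d=m+2$ and

$$K[v]=\{y\mid v\pm y\in K\},\qquad\mu(v)=\max\{|\pi(v+y)|\mid y\in K[v]\}.$$

**Proposition 3.** *Let $K$ be any product $U\times V$ of convex bodies in $\mathbb R^{m+1}$.*

(a) *If $v\in\operatorname{int}K$, then $\psi(v)\le d\sqrt{\mu(v)}+\eta$.*

(b) *If $b$ is biaffine and $b\ge\max\{\pi,0\}$ on $K$, then $\pi+\psi^2/(8d^2)\le2b+\eta^2$ on $K$.*

**Proof.** (a) Let $\mathcal A$ be the set of affine functions that are nonnegative on $U$ and equal to 1 at $\xi$. It is compact, contains the constant 1, and spans a space of dimension $d$. As in Auerbach's lemma, choose $d$ members whose determinant has the largest absolute value, and let $f_1$ be their sum. By Cramer's rule every $a\in\mathcal A$ is a combination of them with coefficients in $[-1,1]$. Thus $a\le f_1$ on $U$. In particular $f_1\ge1$ on $U$, and $f_1(\xi)=d$.

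For $\xi'\in U$ put $y=(\xi'-\xi)/f_1(\xi')$. Every $a\in\mathcal A$ is nonnegative at $\xi\pm y$, so both points lie in $U$. For any affine function $a$ we have

$$|a(\xi')|\le f_1(\xi')\max\{|a(\xi+y)|,|a(\xi-y)|\}.$$

Construct $g_1$ likewise on $V$. Applying this estimate in each variable gives $|\pi|\le\mu(v)f_1g_1$ on $K$. Hence $(\sqrt{\mu(v)}f_1+\eta,\ \sqrt{\mu(v)}g_1+\eta)$ is a majorant.

(b) The biaffine function $\hat b=2b-\pi$ satisfies $\hat b\ge|\pi|$. For $(y_1,y_2)\in K[v]$, the value $\hat b(v)$ is the average of its four values at $(\xi\pm y_1,\zeta\pm y_2)$. So $\mu(v)\le4\hat b(v)$, and (a) gives $\psi^2\le8d^2\hat b+2\eta^2$ in the interior. For a boundary point $v$, use $\psi((1-t)v+tv')\ge(1-t)\psi(v)$ with $v'$ interior, and let $t\to0$. □

## 3. A finite generation method

Let $0<\varepsilon\le1/2$, $\eta=\varepsilon/16$, $\beta=1/\log(1/\eta)$ and $D=2m+2$. Let $K^+$ be the product of the closed $\eta$-neighborhoods of $U$ and $V$. In this section $\psi$ and $\mu$ are formed on $K^+$, where $(3,3)$ is still a majorant.

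By the *radius* of an ellipsoid we mean the radius of a ball of equal volume. For $v\in K$ let $w(v)^2$ be the largest radius of an ellipsoid centered at $v$ and contained in $K^+$. Then $\eta\le w^2\le10$. By the choice of $\beta$, the function

$$\chi=\psi^{1-\beta}w^\beta$$

lies between two absolute positive multiples of $\psi$ on $K$.

**Algorithm A**

*Step 0 (Initialization).* Make the sweep at $u=0$.

*Step 1 (Optimality Test).* If $W_\varepsilon$ is empty, return a solution of the upper problem.

*Step 2 (Centering).* Find $v\in W_\varepsilon$ maximizing $E\chi_\omega(v_\omega)$. Denote the maximum by $\Phi$.

*Step 3 (Decomposition).* For each $\omega$ let $\tilde v_\omega$ maximize $\pi$ over $v_\omega+(2\sqrt D)^{-1}K_\omega^+[v_\omega]$. Call at the point of $B$ nearest to $\tilde u_\omega$. Return to Step 1.

**Theorem 1.** *Under* (1.2), *Algorithm A returns an $\varepsilon$-optimal solution after $O(m^{5/2}\varepsilon^{-1/2}\log(1/\varepsilon))$ sweeps.*

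The proof uses a version of the estimate behind the method of inscribed ellipsoids [15].

**Proposition 4.** *Let a convex body in $\mathbb R^D$ contain ellipsoids $v+\mathcal E$ and $v'+\mathcal E'$, with centers $v,v'$ and radii $r_1,r_2$. Let $r$ be the largest radius of an ellipsoid in the body with center $(v+v')/2$. Then $r\ge(r_1+r_2)/2$. If $v'+\mathcal E'$ does not contain $v+\frac12\mathcal E$, then also $r\ge1.002^{1/D}\sqrt{r_1r_2}$.*

**Proof.** Choose coordinates with $v=-e$, $v'=e$, $\mathcal E=B$ and $\mathcal E'=SB$, where $S=\operatorname{diag}(s_j)$ and $s_j>0$. The support function of the body is at least

$$q(y)=\tfrac12(|y|+|Sy|)+\big|e\cdot y+\tfrac12(|Sy|-|y|)\big|.$$

So the body contains $\frac12(I+S)B$, and Minkowski's determinant inequality gives the first assertion. If some $s_j\notin[3/4,4/3]$, then $\prod_j(1+s_j)/(2\sqrt{s_j})\ge1.01$, which gives the second.

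Otherwise the hypothesis forces $|e|\ge1/8$. From $(a+b)^2\ge\frac12a^2-b^2$ we get

$$q(y)^2\ge|y||Sy|+\tfrac12(e\cdot y)^2\ge y\cdot(S+\tfrac12ee^*)y.$$

The corresponding ellipsoid lies in the body, and

$$\det(S+\tfrac12ee^*)=(1+\tfrac12e\cdot S^{-1}e)\det S\ge1.002^2\det S.\qquad\square$$

**Proof of Theorem 1.** Call a scenario *active* in Step 3 if $\pi(\tilde v)>6\eta$. In that case (2.2) gives $\kappa(\tilde v)>3\eta$, while $\kappa\le3\eta$ on the new $K^+$. So $\tilde v$ is cut off.

We first show that the active scenarios carry enough weight. Take $y\in K^+[v]$ attaining $\mu=\mu(v)$. The difference $\pi(v+y)-\pi(v)$ is the sum of two linear terms and one bilinear term. One of them has absolute value at least $(\mu-|\pi(v)|)/3$. Multiplying each half of $y$ by $0$ or $\pm(2\sqrt D)^{-1}$, we obtain

$$\pi(\tilde v)\ge\pi(v)+(\mu-|\pi(v)|)/(12D).$$

For the bilinear term we use here that reversing both signs preserves it and reverses the sum of the linear terms.

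In an inactive scenario $\pi(v)\le6\eta$, so $|\pi(v)|\le12\eta-\pi(v)$. It follows that $\pi(v)+\mu/(12D+1)\le7\eta$, and Proposition 3(a) gives

$$\pi(v)+\psi(v)^2/(48d^3)\le8\eta.$$

In an active scenario the left side is at most $2\psi^2\le6\psi$. Take expectations, and use $E\pi\ge\varepsilon$ and Jensen's inequality. This yields

$$E\{\chi\,1_{\rm active}\}\gtrsim\varepsilon+\Phi^2/d^3.\tag{3.1}$$

Suppose $W_\varepsilon$ is still nonempty after the sweep. Mark the quantities of the next iteration with primes, and let $\bar v=(v+v')/2$. In every scenario,

$$\psi(\bar v)\ge\tfrac12(\psi(v)+\psi'(v')),\qquad w(\bar v)^2\ge\tfrac12(w(v)^2+w'(v')^2).$$

By John's theorem [9], a symmetric convex body lies in $\sqrt D$ times its largest inscribed ellipsoid. So $\tilde v\in v+\frac12\mathcal E$, where $v+\mathcal E$ is the ellipsoid defining $w(v)$. In an active scenario both parts of Proposition 4 therefore apply, and

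$$\tfrac14\big(w(v)+w'(v')\big)^2\le\tfrac12\big(1+1.002^{-1/D}\big)w(\bar v)^2.$$

The weighted geometric mean is concave. Consequently, for an absolute $c_1>0$,

$$\chi(\bar v)\ge\tfrac12\big(\chi(v)+\chi'(v')\big)+(c_1\beta/d)\,\chi(v)1_{\rm active}.$$

The point $\bar v$ lies in the old $W_\varepsilon$, so $E\chi(\bar v)\le\Phi$. With (3.1) this gives

$$\Phi-\Phi'\gtrsim(\beta/d)(\varepsilon+\Phi^2/d^3).$$

Each sweep but the last thus reduces $\int_0^\Phi(\varepsilon+t^2/d^3)^{-1}dt$ by an amount $\gtrsim\beta/d$. The integral is $O(d^{3/2}\varepsilon^{-1/2})$, and the theorem follows. □

## 4. Convergence results for fixed $m$

**Theorem 2.** *For fixed $m\ge2$ and $0<\varepsilon\le1/2$,*

$$N_m(\varepsilon)\lesssim\varepsilon^{-(1/2-1/m)}\log^{m+9}(1/\varepsilon).$$

The method works in stages $\delta=1,\frac12,\frac14,\dots$. A stage starts with $\overline F-\underline F\le2\delta$ and ends when $W=W_\delta$ is empty. Its parameters are

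$$\eta=\tfrac12\sqrt\delta,\qquad\Lambda=\log_2(4/\delta),\qquad\beta=1/\Lambda,\qquad\alpha=\delta^{1/m},\qquad\gamma=1/(128d^2).$$

Majorants are again formed on $K$ itself.

The solutions from the previous stage supply a tolerance. At the start of the stage let $\bar x$ solve the upper problem, and let $\bar\zeta$ attain the first maximum in (2.1). Put $\bar u=u(\bar x)$ and $\bar\xi=(\bar u,\overline\theta(\bar u))$. Define

$$\sigma(v)=-\pi(\xi,\bar\zeta)-\pi(\bar\xi,\zeta)-\pi(\bar\xi,\bar\zeta).$$

All three terms are nonnegative on $K$. On $W$ their expectations are at most $\phi(x)+Er_\omega-\underline F$, $\overline F-G(\zeta)$ and $\overline F-\underline F$, respectively. Hence

$$E\sigma_\omega\le3\delta\quad\text{on }W.\tag{4.1}$$

We also have $(u-\bar u)\cdot(z-\bar z)=\pi(\xi,\zeta)-\pi(\xi,\bar\zeta)-\pi(\bar\xi,\zeta)+\pi(\bar\xi,\bar\zeta)$. Therefore, on $K$,

$$|\pi-(u-\bar u)\cdot(z-\bar z)|\le\sigma,\qquad\sigma(\xi,\zeta')\le\sigma(\xi,\zeta)+\sigma(\xi',\zeta').\tag{4.2}$$

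The next proposition is the source of the exponent. It uses Minty's parametrization of a monotone set by sums [11]. Two dimensions are saved because $u$ and $z$ can be rescaled independently.

**Proposition 5.** *Let $0<\tau\le1/2$ and $k\ge1$. Let $S\subset\mathbb R^m\times\mathbb R^m$ be bounded, and suppose that*

$$-1\le u\cdot z'\le\tau,\qquad u\cdot z\ge-\tau\qquad\text{for all }(u,z),(u',z')\in S.$$

*Then $S$ can be split into $O(k^m\tau^{-(m-2)/2}\log^2(1/\tau))$ parts, within each of which $(u-u')\cdot(z-z')\le\tau/k$.*

**Proof.** We twice use the following normalization. Suppose $|u\cdot z'|\le b$ throughout a bounded set. From the closure of its vectors $u$, choose a basis of their span having maximal volume. Replace $u$ by its coordinates and $z$ by its products with the basis vectors, padding with zeros. All products $u\cdot z'$ are preserved, and now $\|u\|_\infty\le1$ and $\|z\|_\infty\le b$.

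We may thus assume $|u|,|z|\le\sqrt m$. We first find $O(\tau^{-(m-2)/2}\log^2(1/\tau))$ parts within which $|u\cdot z'|\lesssim\tau$.

The pairs with $|u|\le\tau$ form one such part, and those with $|z|\le\tau$ another. The rest fall into $O(\log^2(1/\tau))$ classes in which $|u|\in[A,2A]$ and $|z|\in[A',2A']$. A class with $AA'\le\tau$ needs no splitting. In any other class put $t=\tau/(AA')\in[\tau/m,1]$. The unit vectors $\hat u=u/|u|$ and $\hat z=z/|z|$ satisfy $\hat u\cdot\hat z'\le t$ and $\hat u\cdot\hat z\ge-t$.

Take a maximal $\sqrt t$-separated family of the points $(\hat u,\hat z)$, and let $J$ be its size. From its members form all points $(y,w)=(\lambda\hat u,\lambda'\hat z)$ with $\lambda,\lambda'\in\{1,1+\sqrt t,1+2\sqrt t,\dots\}\cap[1,2]$. There are at least $J/t$ of these. They are $\sqrt t$-separated, since

$$|\lambda_1\hat u_1-\lambda_2\hat u_2|^2=(\lambda_1-\lambda_2)^2+\lambda_1\lambda_2|\hat u_1-\hat u_2|^2.$$

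Any two satisfy $(y-y')\cdot(w-w')\ge-16t$, and hence

$$|y-y'|^2+|w-w'|^2\le|(y+w)-(y'+w')|^2+32t.$$

So only $O(1)$ of these points have their sum $y+w$ in a given set of diameter $\sqrt t$. The sums lie in $4B\subset\mathbb R^m$. Thus $J/t\lesssim t^{-m/2}$, and $J\lesssim\tau^{-(m-2)/2}$.

Assign each pair of the class to a member of the family within distance $\sqrt t$ of its unit vectors. Two pairs assigned to the same member have $(\hat u-\hat u')\cdot(\hat z-\hat z')\le2t$. Then $\hat u\cdot\hat z'+\hat u'\cdot\hat z\ge-4t$, so $\hat u\cdot\hat z'\ge-5t$ and $|u\cdot z'|\le20\tau$, as desired.

Finally, normalize each part again, so that $\|u\|_\infty\le1$ and $\|z\|_\infty\lesssim\tau$. Cut the cube containing $u$ into $O(k^m)$ sufficiently small cubes. □

We say that a majorant $(f,g)$ has been *resolved to precision* $a$ when

$$\pi\le\sigma/12+afg\quad\text{on }K.$$

This property persists as $K$ shrinks.

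**Proposition 6.** *For $\gamma\delta\le a\le1$, any majorant can be resolved to precision $a$ with $O(a^{-(m-2)/2}\Lambda^{m+6})$ calls.*

**Proof.** Points with $fg>7/a$ already satisfy the inequality. At the others, $f$ and $g$ lie in $[\eta,7/(a\eta)]$. These points are covered by $O(\Lambda^2)$ product sets $K'\subset K$, on each of which $A/4\le fg\le A$ for some $A\ge\eta^2$.

Fix one such set, and put $J=\lceil\log_2(4/a)\rceil$. It suffices to achieve, successively for $j=0,\dots,J$,

$$\pi\le\frac{j\sigma}{12J}+2^{-j}A\quad\text{on }K'\cap K.\tag{4.3}$$

The case $j=0$ is immediate. Assume the case $j-1$. Put $t=2^{-j}A$, and let $S$ be the set of points of $K'\cap K$ violating (4.3). On $S$ we have $\pi>t$ and $\sigma\le12Jt$.

If $v,v'\in S$, the mixed point $(\xi,\zeta')$ lies in $K'\cap K$ and has $\sigma\le24Jt$. Measuring $u$ and $z$ from $\bar u$ and $\bar z$, we get from (4.2)

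$$-A-24Jt\le u\cdot z'\le28Jt,\qquad u\cdot z\ge-12Jt.$$

Divide $z$ by $28JA$ and apply Proposition 5 with $\tau=2^{-j}$ and $k=28J$. This splits $S$ into $O(J^{m+2}a^{-(m-2)/2})$ parts, within which $(u-u')\cdot(z-z')\le t$ in the original scale. For a convex combination of points of one part,

$$\pi\Big(\sum_i\lambda_iv_i\Big)=\sum_i\lambda_i\pi(v_i)-\tfrac12\sum_{i,l}\lambda_i\lambda_l(u_i-u_l)\cdot(z_i-z_l)\ge t/2.$$

Since $t\ge a\eta^2/8$, Proposition 2 removes the closed convex hull of the part in $O(\Lambda)$ calls. Summing over the parts, over $j\le J\lesssim\Lambda$, and over the sets $K'$ gives the bound. □

All scenarios can be resolved side by side, so Proposition 6 also bounds the number of sweeps. The following algorithm carries out one stage. It stops as soon as $W$ is empty.

**Algorithm B**

*Step 0 (Initialization).* Take $(3,3)$ as the *reference majorant* in each scenario, and set $Y=3$. The means of the current reference majorants are denoted by $\ell_0$.

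*Step 1 (Fine Resolution).* Resolve the reference majorants to precision $\alpha$.

*Step 2 (Update).* Compute $\Phi=\max_WE\{\ell_0^{1-\beta}\psi^\beta\}$. If $\Phi<2^{-\beta}Y$, replace $Y$ by $2^{-\beta}Y$, choose new reference majorants with $E\ell_0\le Y$ on $W$, and go to Step 1.

*Step 3 (Coarse Resolution).* Put $\epsilon_1=\beta Y\sqrt\delta/(400d\alpha)$. Choose majorants whose means $\ell$ satisfy

$$E\{\ell_0^{1-\beta}\ell^\beta\}\le\Phi+\epsilon_1\quad\text{on }W.\tag{4.4}$$

Resolve them to precision $\gamma$, and go to Step 2.

**Proof of Theorem 2.** We first check that the choices are possible. Since $\psi\le\ell_0$, we have $\max_WE\psi\le\Phi$. The majorants form a convex set and $W$ is compact and convex, so the minimax theorem justifies Step 2. For Step 3 use

$$\ell_0^{1-\beta}\ell^\beta=\min_{t>0}\{(1-\beta)t\ell_0+\beta t^{1-1/\beta}\ell\}.$$

Consider the triples $(t,\ t^{1-1/\beta}f,\ t^{1-1/\beta}g)$, with $t>0$ and $(f,g)$ a majorant. They form a convex set, because $t^{1-1/\beta}$ is convex and a majorant remains one when multiplied by a factor at least 1. The expression in braces is linear in the triple and affine in $v$. The minimax theorem, with one triple per scenario, gives (4.4).

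Now consider an execution of Step 3, and use primes for the quantities after it. Three majorants have been resolved: the one just chosen, the reference majorant, and $(3,3)$. Applying Proposition 3(b) to each gives, on the new $K$,

$$\pi+\frac{\psi'^2}{8d^2}\le\frac\sigma6+\frac\delta4+2\min\{\gamma\ell^2,\ \alpha\ell_0^2,\ 9\alpha\}.$$

Where $\psi'\ge\ell/2$, the last term is at most $\psi'^2/(16d^2)$. Where $\psi'<\ell/2$, we have $\ell^\beta-\psi'^\beta\ge\frac12\beta\ell^\beta$, and the minimum is at most

$$(\ell^2)^{\beta/2}(\alpha\ell_0^2)^{(1-\beta)/2}(9\alpha)^{1/2}\le6\alpha\,\ell_0^{1-\beta}\ell^\beta.$$

Here we used $\alpha^{-\beta/2}\le2$. Since $\psi'\le\ell$ everywhere, both cases yield

$$\pi+\frac{\psi'^2}{16d^2}\le\frac\sigma6+\frac\delta4+\frac{24\alpha}\beta\,\ell_0^{1-\beta}(\ell^\beta-\psi'^\beta).$$

If the new $W$ is nonempty, take expectations at a point attaining $\Phi'$. By Proposition 1, (4.1) and (4.4),

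$$\frac\delta4+\frac{E\psi'^2}{16d^2}\le\frac{24\alpha}\beta(\Phi+\epsilon_1-\Phi').\tag{4.5}$$

Hölder's inequality gives $\Phi'\le Y^{1-\beta}(E\psi')^\beta$. So if $\Phi'\ge2^{-\beta}Y$, then $E\psi'\ge Y/2$. The left side of (4.5) is then at least $Y\sqrt\delta/(8d)$, which implies $\Phi-\Phi'\ge\epsilon_1$.

We always have $\Phi\le Y$, and $Y-2^{-\beta}Y\le\beta Y$. Hence each execution of Step 1 is followed by at most $1+400d\alpha/\sqrt\delta$ executions of Step 3 before $Y$ is reduced or the stage ends. While $W$ is nonempty we have $Y\ge\eta$, so Step 1 is executed $O(\Lambda^2)$ times. By Proposition 6, the number of sweeps in the stage is

$$\lesssim\Lambda^{m+8}\big(\alpha^{-(m-2)/2}+\alpha/\sqrt\delta\big)=2\Lambda^{m+8}\delta^{-(1/2-1/m)}.$$

Sum over the stages, ending with the first $\delta\le\varepsilon$, and apply Proposition 1. □

## 5. A matching lower bound

**Theorem 3.** *Let $m\ge3$ and $\nu\ge2$. Consider any method, possibly randomized, that makes at most $\nu$ sweeps. There is a problem satisfying* (1.1) *and* (1.2), *with a valid rule for answering calls, on which the output $x$ has*

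$$F(x)-\min F\gtrsim(\nu\log\nu)^{-2m/(m-2)}$$

*with probability greater than $1/2$. In this problem $\phi=0$, $H_\omega=0$, and $X$ and $Z_\omega$ are polytopes. Both $n$ and $|\Omega|$ are polynomially bounded in $\nu$.*

The construction embeds a pointer-chasing problem (cf. [13]) in (P). Each pointer is spread over many scenarios by a linear code. The Fourier estimate used to show that it stays hidden is of a kind familiar from secret sharing [2]. The polytope $X$ is defined by exponentially many points.

**Proof.** Put $L=\nu+1$. Choose an integer $M\lesssim L\log L$ with $M\ge c_0Lb$, where $b=\log_2(2M+1)$ and $c_0$ is a large absolute constant.

*The recourse sets.* Let $\lambda=\frac14M^{-1/(m-2)}$. Choose grid points $t_1,\dots,t_M\in[0,1]^{m-2}$ at mutual distance at least $4\lambda$, and a unit vector $e$. For a sign $\iota=\pm1$ define

$$z_{k\iota}=(1,\ y,\ |y|^2)\ \text{ with }y=t_k+\iota\lambda e,\qquad u_{k\iota}=(4\lambda^2-|y'|^2,\ 2y',\ -1)\ \text{ with }y'=t_k-\iota\lambda e.$$

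The product of two such vectors is $4\lambda^2-|y-y'|^2$. After division by a constant they lie in $B$, and

$$u_{k\iota}\cdot z_{k\iota}=0,\qquad u_{k\iota}\cdot z_{k,-\iota}=a,\qquad-1\le u_{k\iota}\cdot z_{l\iota'}\le0\quad(k\ne l),\tag{5.1}$$

where $1\ge a\gtrsim M^{-2/(m-2)}$.

Each scenario holds hidden signs $\iota_1,\dots,\iota_M$ and has $Z_\omega=\operatorname{co}\{0,z_{1\iota_1},\dots,z_{M\iota_M}\}$. A call returns the first maximizer in this list. It therefore has at most $2^b$ possible answers.

*Routes and words.* Choose an integer $Q\lesssim a^{-1}L\log L$ with $aQ\ge160L\log_2J$, where $J$ is the least power of two with $J\ge32LQM$. The scenarios are equally likely and form $L$ layers, each a $Q\times Q$ array. A *position* in a layer is a triple (column, row, index $k$), and it holds one sign. A *route* selects one position in each column. There exist $J$ routes with these properties:

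(i) Two different routes select the same row in at most $4\log_2J$ columns.

(ii) For every set of at most $2^{-47}Q^2M$ positions, fewer than $4QM$ of the routes have $Q/40$ or more positions in the set.

To see this, draw the routes independently and uniformly. Two routes share $s$ rows with probability at most $1/s!$, so (i) fails with probability at most $J^{-2}$. A route has $Q/40$ or more positions in a given set of the stated size with probability at most $(120\cdot2^{-47})^{Q/40}\le2^{-Q}$. Since $\log_2J\le Q/10$, property (ii) fails with probability at most $2^{Q^2M}J^{4QM}2^{-4Q^2M}<1/2$.

Next choose linear spaces $\mathcal C_0\subset\mathcal C\subset\mathbb F_2^Q$, of dimensions $\lfloor Q/2\rfloor$ and $\lfloor Q/2\rfloor+\log_2J$. We require that all nonzero words of $\mathcal C$ and of $\mathcal C_0^\perp$ have weight at least $Q/20$. A random choice works with positive probability. Indeed, there are at most $2^{0.3Q}$ lighter nonzero words, and each belongs to a given one of the two spaces with probability at most $2^{-0.4Q}$.

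Label the cosets of $\mathcal C_0$ in $\mathcal C$ by the routes, writing $\mathcal C(R)$. Words will be read as sign vectors.

*The first stage.* Fix a route $R_1$. A *chain* is a sequence $\tau=(R_1,w_1,\dots,R_L,w_L,R_{L+1})$ with $w_j\in\mathcal C(R_{j+1})$. It prescribes the signs $w_j$ along the route $R_j$ in layer $j$. In a scenario where it prescribes sign $\iota$ at index $k$, put $u^\tau_\omega=u_{k\iota}$ and $z^\tau_\omega=z_{k\iota}$. In all other scenarios put $u^\tau_\omega=z^\tau_\omega=0$.

Let two chains $\tau,\tau'$ differ first in the word $w_j$, and consider $\sum_\omega u_\omega^{\tau'}\cdot z_\omega^\tau$. By (5.1), earlier layers contribute zero, and layer $j$ contributes at least $aQ/20$. A later layer contributes at least zero if the two routes there agree, and at least $-4\log_2J$ otherwise. Hence

$$E\{u^{\tau'}_\omega\cdot z^\tau_\omega\}\ge\Gamma:=\frac a{40LQ}\gtrsim(L\log L)^{-2m/(m-2)}.$$

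Take $X=\operatorname{co}\{u^\tau\mid\tau\text{ a chain}\}\subset(\mathbb R^m)^\Omega$ and $u_\omega(x)=x_\omega$. These data do not depend on the hidden signs.

Suppose the hidden signs agree with $\tau$. Then $F(u^\tau)=0$ and $z^\tau_\omega\in Z_\omega$. For any convex combination $x=\sum\lambda_{\tau'}u^{\tau'}$ it follows that

$$F(x)\ge E\{x_\omega\cdot z^\tau_\omega\}\ge\Gamma(1-\lambda_\tau).$$

An output with error below $\Gamma/2$ therefore has $\lambda_\tau>1/2$ in every such representation. In particular, it determines $R_{L+1}$.

*What the sweeps reveal.* By averaging, it suffices to treat a deterministic method on random signs. Draw $R_2,\dots,R_{L+1}$ independently and uniformly. Under the law $\mathbb P_j$, the word along $R_i$ in layer $i$ is uniform in $\mathcal C(R_{i+1})$ for each $i\le j$, and all other signs are independent and uniform. Under $\mathbb P_L$ the signs agree with a chain.

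Let $\Pi_t$ be the record of the first $t$ sweeps. Let $\Delta_j$ be the total variation distance between the laws of $(\Pi_{j-1},R_{j+1})$ under $\mathbb P_j$ and $\mathbb P_{j-1}$. Clearly $\Delta_1=0$. We claim that

$$\Delta_j\le\Delta_{j-1}+2^{1-Q}+4QM/J\qquad(2\le j\le L).\tag{5.2}$$

A record occurs exactly when the sign vector of each scenario lies in a set $A_\omega$ determined by the record. For the record $\Pi_{j-1}$, call a position of layer $j$ *biased* if the mean of its sign over $A_\omega$ exceeds $2^{-80}$ in absolute value. Let $\mathcal B$ be the event that $R_j$ has at least $Q/40$ biased positions. We prove (5.2) in three steps.

First, the density of $\mathbb P_j$ with respect to $\mathbb P_{j-1}$ is $2^Q/|\mathcal C_0|$ times the indicator that the word along $R_j$ in layer $j$ lies in $\mathcal C(R_{j+1})$. Under $\mathbb P_{j-1}$, given $\Pi_{j-1}$ and all routes, the sign vectors of layer $j$ are independent and uniform on the sets $A_\omega$. By Fourier expansion, the conditional expectation of the density is

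$$1+\sum_{0\ne y\in\mathcal C_0^\perp}\pm\prod_{i:\,y_i=1}b_i,$$

where the $b_i$ are the means of the signs along $R_j$. Outside $\mathcal B$, each product has at least $Q/40$ factors from positions that are not biased. Its absolute value is then at most $2^{-2Q}$, so the whole expression is at least $1-2^{-Q}$. Thus

$$\Delta_j\le2^{-Q}+\mathbb P_{j-1}(\mathcal B).$$

Second, $\mathcal B$ is determined by $(\Pi_{j-2},R_j)$ and the signs of layer $j$. Given that pair, these signs have the same conditional law under $\mathbb P_{j-1}$ and $\mathbb P_{j-2}$. Hence

$$\mathbb P_{j-1}(\mathcal B)\le\mathbb P_{j-2}(\mathcal B)+\Delta_{j-1}.$$

Third, work under $\mathbb P_{j-2}$, where $R_j$ is independent of all signs. Let $I=\sum_\omega(M-\log_2|A_\omega|)$, the sum being over layer $j$. With the other layers fixed, $\Pi_{j-1}$ takes at most $2^{Q^2\nu b}$ values, and each has probability $2^{-I}$. So $I\le Q^2Lb$ except with probability at most $2^{-Q}$. By subadditivity of entropy, each biased position contributes at least a positive absolute constant to $I$. For $c_0$ large enough there are then at most $2^{-47}Q^2M$ biased positions, and (ii) gives

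$$\mathbb P_{j-2}(\mathcal B)\le2^{-Q}+4QM/J.$$

This proves (5.2), and therefore $\Delta_L\le1/4$. Under $\mathbb P_{L-1}$ the route $R_{L+1}$ is independent of $\Pi_\nu$. So under $\mathbb P_L$ the method identifies it with probability at most $1/J+1/4<1/2$. □

Together with Theorem 2 this gives the bounds stated in Section 1. For $m=2$ the lower one is trivial.

## 6. The strongly quadratic case

When $C$ and the $H_\omega$ are positive definite, convergence is governed by a number $\rho$ such that

$$z\cdot T_\omega C^{-1}T_\omega^*z\le\rho\,z\cdot H_\omega z\quad\text{for all }z\text{ and }\omega.\tag{6.1}$$

For $\rho\ge1$, Theorem 5 of [14] halves the dual error in $O(\rho)$ sweeps. Accelerated gradient methods halve the primal error in $O(\sqrt\rho)$ sweeps. For every fixed $m$ the exponent can be lowered further.

**Theorem 4.** *Fix $m\ge2$. Let* (1.1) *hold with known positive definite matrices $C$ and $H_\omega$ satisfying* (6.1), *where $\rho\ge1$. Let $X$ be any nonempty closed convex set, and do not assume* (1.2). *From a point known to be $\delta$-optimal, a $\delta/2$-optimal point can be found in*

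$$O\big(\rho^{1/2-1/m}\log^{m+9}(4\rho)\big)$$

*sweeps.*

**Proof.** Change variables so that $C$ and the $H_\omega$ are identity matrices. Then $\|T_\omega\|^2\le\rho$, and $\nabla\theta_\omega$ is the projection on $Z_\omega$, which is nonexpansive. By strong convexity the solution lies within $\sqrt{2\delta}$ of the given point $\bar x$. Restrict $X$ to that ball.

Now $u_\omega(X)$ lies in the ball of radius $\sqrt{2\rho\delta}$ about $u_\omega(\bar x)$. On that ball the gradients lie within $\sqrt{2\rho\delta}$ of $\nabla\theta_\omega(u_\omega(\bar x))$, which one sweep supplies. By (1.3), it remains to apply Theorem 2 with $\varepsilon=1/(4\rho)$. □

Repeating this step gives linear convergence from the first iteration, at a rate independent of $n$ and $|\Omega|$. For $m=4$ each halving takes about $\rho^{1/4}$ sweeps, and for $m=2$ it takes a power of $\log\rho$. Theorem 3 does not cover the strongly quadratic class, and we do not claim that this exponent of $\rho$ is optimal.
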